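\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\mR}{\mathfrak R}
\newcommand{\Rr}{R^{\mathrm{rob}}}
\newcommand{\Rg}{R^{\mathrm{Gauss}}}
\newcommand{\bias}{\mathrm{bias}}

\title{\textbf{The Price of Robustness for Linear Functionals in Nonparametric Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
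We study the regression $Y_i=f(x_i)+\xi_i$, $i=1,\ldots,n$, with an arbitrary fixed design. The errors are independent and symmetric, each has its own unknown law, and $\bP(|\xi_i|\le1)\ge c$ for a known $c>0$. No moment is assumed. The price of robustness of a known convex class is the largest ratio, over designs and linear functionals, of the minimax risk in this model to the minimax risk under standard Gaussian noise. For fixed $c$ and every convex class, we show that the price equals $1+\sup_t t\sqrt{V(t)\wedge n}$ up to a factor $O(\ln n)$, where $V$ is the fat-shattering dimension. The price is bounded if $\sqrt V$ is integrable, and also for balls of reproducing kernel Hilbert spaces with bounded kernel. For a H\"older ball of smoothness $\beta$ on $[0,1]^d$, it is bounded if $\beta>d/2$ and of order $n^{1/2-\beta/d}$ if $\beta<d/2$. The value of a H\"older function at a point escapes this threshold. Given upper bounds on the smoothness and on the radius, we attain for it the optimal Gaussian adaptive rate under every design.

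\medskip\noindent
{\bf Key words:} adaptation, arbitrary design, fat-shattering dimension, linear functional, M-estimation, minimax estimation, robust estimation.

\medskip\noindent
{\bf AMS subject classification:} Primary 62G08; secondary 62C20, 62G35.
\end{abstract}

\section{Introduction}

We observe
\begin{equation}\label{model}
Y_i=f(x_i)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The design points $x_i$ are known elements of an arbitrary set, and they may be repeated. The function $f$ belongs to a known class $\cF$. The target is a linear functional $T(f)$, such as a value $f(x_0)$, a derivative or an average.

The noise belongs to the set $\cG_c$ of sequences of independent symmetric variables such that
\begin{equation}\label{noise}
\bP(|\xi_i|\le1)\ge c,\qquad i=1,\ldots,n.
\end{equation}
The $n$ laws are unknown and unrelated to each other. The constant $c\in(0,2/3]$ is known, and the bound $2/3$ ensures that standard Gaussian noise belongs to $\cG_c$. Any other known scale in (\ref{noise}) is handled by rescaling the data. Our upper bounds also apply, by conditioning, to a random design independent of the noise.

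\paragraph{Motivation.}
Chichignoud \cite{Ch} considered this model with unimodal densities and a uniform random design; (\ref{noise}) is his noise condition written for the Huber contrast. He proved that local polynomial M-estimators combined with Lepski's method attain the Gaussian pointwise rates on isotropic H\"older classes. He also observed that the general Gaussian theory rests on linear estimators, which heavy tails make useless. He asked about non-unimodal noise, anisotropic classes and degenerate designs.

Later work enlarged the list of cases in which Gaussian rates survive. Chichignoud and Lederer \cite{CLe} removed unimodality, selected the contrast from the data and allowed design densities with finitely many zeros. That paper and Chichignoud and Loustau \cite{CLo} treat anisotropic bandwidths. Local medians reduce equispaced designs with identically distributed errors to the Gaussian case \cite{BCZ,CZ}, and the recent local polynomial method of \cite{YSS} adapts to the conditional error law. For general classes, the robust results known to us concern global losses: see \cite{LN} under moment conditions, and d'Orsi et al.\ \cite{DNNS} for bounded convex sets and the noise (\ref{noise}). A global bound does not give the optimal rate for a functional.

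Under Gaussian noise no such list is needed. Donoho \cite{Do} found the minimax risk, up to a constant, for every convex class, design and linear functional. We ask when this risk remains attainable in the model (\ref{model}), and how much is lost when it does not.

\paragraph{Minimax Estimation.}
Let $\Pi_n(\cF)$ be the largest ratio of the robust minimax risk to the Gaussian one, over all designs of at most $n$ points and all linear functionals. Let $V$ be the fat-shattering dimension of $\cF$. Theorem \ref{th:price} shows that, for every convex class with more than one element,
\begin{equation}\label{intro}
1+\sup_{t>0}t\sqrt{V(t)\wedge n}\;\lesssim\;\Pi_n(\cF)\;\lesssim\;\frac1c\Big(1+\int_0^\infty\sqrt{V(t)\wedge n}\,dt\Big).
\end{equation}
For fixed $c$ the two sides differ by a factor $O(\ln n)$ at most. They have the same order for uniformly bounded classes with $V(t)\asymp t^{-p}$ as $t\to0$ and $p\ne2$. In particular,
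$$
\int_0^\infty\sqrt{V(t)}\,dt<\infty\quad\Longrightarrow\quad\sup_n\Pi_n(\cF)<\infty\quad\Longrightarrow\quad V(t)=O(t^{-2}).
$$
Rudelson and Vershynin \cite{RV} placed the uniform Donsker property between the same two conditions. So, apart from borderline cases, Donoho's theory survives for all designs and functionals exactly when the class is uniformly Donsker.

\paragraph{Adaptive Estimation.}
Theorem \ref{th:transfer} carries adaptive procedures over to the model (\ref{model}). It concerns $N$ convex classes with a common element, which need not be nested, and a confidence level of at least $1-1/(8N)$. Whatever accuracies a Gaussian procedure achieves on these classes, a robust procedure achieves them too, up to the right side of (\ref{intro}) computed for their union.

Theorem \ref{th:point} returns to the estimation of $f(x_0)$ on isotropic H\"older balls of known radius. For this functional, robustness costs only a constant at every smoothness and under every design, and the optimal Gaussian adaptive rate is attained. Degenerate designs were studied under Gaussian noise in dimension one by Ga\"iffas \cite{Ga}. Here the design may lie on a curve, form clusters, or stay away from $x_0$. The main tool is Fefferman's finiteness theorem for Whitney's extension problem \cite{Fe}.

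\paragraph{Exponential Inequality.}
The upper bounds of Theorems \ref{th:price} and \ref{th:transfer} come from a robust substitute for an arbitrary linear statistic. Given weights $w$, Proposition \ref{prop:exp} estimates $\sum_iw_if(x_i)$ with sub-Gaussian deviations of order $\|w\|_2$, plus a Rademacher average of the class.

The difficulty is that a bounded score multiplies the signal at $x_i$ by an unknown factor, which depends on the law of $\xi_i$. There are $n$ such factors, and none of them can be estimated. We instead choose new weights one at a time, so that each corrects on average the imbalance left by the previous ones.

Balancing weights for linear functionals are studied by Hirshberg and Wager \cite{HW} for errors of bounded variance. Predictable debiasing weights appear in \cite{DMST} for linear models. Our sign rule is in the spirit of Blackwell's approachability \cite{Bl}. The predictor that drives it is the minimax forecaster of online learning \cite{CB,CS}.

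\paragraph{Perspectives.}
\begin{itemize}
\item The price is a worst case over designs and functionals. When it is unbounded, we do not determine the robust risk of each individual problem.
\item Our lower bound lets the noise law depend on the design point. It does not apply to identically distributed errors, or to a random design independent of the noise.
\item We make no claim about computation, and the constants of Theorem \ref{th:point} are very large. That theorem needs a bound on the radius, whereas \cite{Ch} also adapts to the Lipschitz constant.
\end{itemize}

Section \ref{sec:exp} gives the estimator and its exponential inequality. Sections \ref{sec:minimax} and \ref{sec:adapt} contain the minimax and adaptive results, and Section \ref{sec:holder} treats H\"older classes. The main proofs are in Section \ref{sec:proofs}, and the lemmas are proved in the appendix.

\section{Exponential inequality for a balanced one-step M-estimator}\label{sec:exp}

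In this section $Y_i=\theta_i+\xi_i$, and $\theta$ lies in a known nonempty set $\Theta\subseteq[-M,M]^n$, which need not be convex. Fix $w\in\bR^n$. We drop the observations with $w_i=0$, so we may assume that there are none. Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, and put
$$
\mR(w)=\bE\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\epsilon_iw_i\theta_i\Big|,\qquad B=1+2M.
$$

\paragraph{Construction.}
For $a_1,\ldots,a_i\in[-1,1]$ define
\begin{align*}
\Phi_i(a_1,\ldots,a_i)&=\bE\sup_{\theta\in\Theta}\Big|\sum_{j\le i}a_j|w_j|\theta_j+\sum_{j>i}\epsilon_j|w_j|\theta_j\Big|,\\
P_i(a_1,\ldots,a_{i-1})&=\frac{\Phi_i(a_1,\ldots,a_{i-1},1)-\Phi_i(a_1,\ldots,a_{i-1},-1)}{2|w_i|}.
\end{align*}
Since $|\theta_i|\le M$, we have $|P_i|\le M$. We use the forecaster $P_i$ twice. For $i=1,\ldots,n$ in turn, set
\begin{align*}
t_i&=P_i(a_1,\ldots,a_{i-1}),& a_i&=\tanh\frac{Y_i-t_i}{B},\\
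s_i&=P_i(a'_1,\ldots,a'_{i-1}),& u_i&=-\frac3c\,|w_i|\operatorname{sign}(s_i),& a'_i&=\frac{c\,\{u_i(1-a_i^2)-w_i\}}{4|w_i|}.
\end{align*}
Both $a_i$ and $a_i'$ lie in $[-1,1]$, and $t_i,s_i,u_i$ depend only on $Y_1,\ldots,Y_{i-1}$. The estimator of $\langle w,\theta\rangle$ is
\begin{equation}\label{estimator}
\hat S_w=\sum_{i=1}^nu_i\big\{(1-a_i^2)\,t_i+Ba_i\big\}.
\end{equation}
This is a Newton-type correction of the pilot values $t_i$ for the contrast $\ln\cosh$. It gives $\theta_i$ the effective weight $u_i(1-a_i^2)$. The second recursion makes these effective weights act on $\Theta$ almost as $w$ does.

\paragraph{Exponential inequality.}
\begin{proposition}\label{prop:exp}
For every $\theta\in\Theta$, every noise in $\cG_c$ and every $z>0$,
$$
\bP\Big(\big|\hat S_w-\langle w,\theta\rangle\big|>\frac{10}{c}\big\{\mR(w)+2B\|w\|_2\sqrt z\big\}\Big)\le4e^{-z}.
$$
\end{proposition}

Write $f(x)=(f(x_1),\ldots,f(x_n))$. For a nonempty class $\cF$, put
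\begin{equation}\label{tau}
\tau_n(\cF)=\sup_{x_1,\ldots,x_n}\ \sup_{\|w\|_2=1}\bE\sup_{f,g\in\cF}\sum_{i=1}^n\epsilon_iw_i(f-g)(x_i),\qquad K_n=\frac{50}{c}\big(1+\tau_n(\cF)\big).
\end{equation}
Taking $w=(1,0,\ldots,0)$ shows that $|f-g|\le\tau_n(\cF)$ everywhere. Fix $f_0\in\cF$, subtract $f_0(x)$ from the data, and apply Proposition \ref{prop:exp} with $\Theta=\{(f-f_0)(x):f\in\cF\}$ and $M=\tau_n(\cF)$. Since $\mR(w)\le\tau_n(\cF)\|w\|_2$, adding back $\langle w,f_0(x)\rangle$ gives the following.

\begin{corollary}\label{cor:exp}
Let $\tau_n(\cF)<\infty$. For every design and every $w\in\bR^n$ there is an estimator $\hat S_w$ such that, for all $f\in\cF$, all noises in $\cG_c$ and all $z\ge1$,
$$
\bP\big(|\hat S_w-\langle w,f(x)\rangle|>K_n\|w\|_2\sqrt z\big)\le4e^{-z}.
$$
\end{corollary}

\begin{remark}
Up to the factor $K_n$, this is the inequality satisfied by $\sum_iw_iY_i$ under Gaussian noise. The centering is exactly linear in $f$, so the bias calculations for linear estimators apply unchanged. The weights may have any signs.
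\end{remark}

\section{Minimax Results on Convex Classes}\label{sec:minimax}

\paragraph{Preliminaries.}
Fix $r\ge1$. The risk of an estimator $\hat T$ is $(\bE|\hat T-T(f)|^r)^{1/r}$. For a given class, design and functional, let
$$
\Rr=\inf_{\hat T}\ \sup_{f\in\cF}\ \sup_{\cG_c}\ \big(\bE|\hat T-T(f)|^r\big)^{1/r},
$$
and let $\Rg$ be the same quantity when the errors are known to be independent and standard Gaussian.

\begin{definition}
The \emph{price of robustness} $\Pi_n(\cF)$ is the supremum of $\Rr/\Rg$ over all designs of at most $n$ points and all linear functionals such that $0<\Rg<\infty$.
\end{definition}

\begin{definition}
A finite set $E$ is \emph{$t$-shattered} by $\cF$ if there is a function $h$ on $E$ such that, for every $E'\subseteq E$, some $f\in\cF$ satisfies $f\ge h+t$ on $E'$ and $f\le h$ on $E\setminus E'$. The \emph{fat-shattering dimension} $V(t)$ is the supremum of the sizes of the $t$-shattered sets.
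\end{definition}

Put
$$
\Gamma_n=\sup_{t>0}t\sqrt{V(t)\wedge n},\qquad J_n=\int_0^\infty\sqrt{V(t)\wedge n}\,dt.
$$

\paragraph{Main Result.}
\begin{theorem}\label{th:price}
There is a constant $C$, depending only on $r$, such that for every convex class $\cF$ with more than one element, every $n\ge1$ and every $c\in(0,2/3]$,
$$
\frac{1+\Gamma_n}{C}\le\Pi_n(\cF)\le\frac Cc\big(1+\tau_n(\cF)\big),
\qquad
\tau_n(\cF)\le CJ_n\le C\,\Gamma_n\ln(en).
$$
The lower bound still holds if the errors are required to have symmetric unimodal densities.
\end{theorem}

\begin{remark}\label{rem:rkhs}
For the unit ball of a reproducing kernel Hilbert space whose kernel $\mathsf K$ is bounded by one on the diagonal, the expectation in (\ref{tau}) equals $2\,\bE\|\sum_i\epsilon_iw_i\mathsf K(x_i,\cdot)\|\le2$. The price is then bounded in terms of $c$ and $r$ alone, whatever the dimension of the covariates. The same holds for nondecreasing functions from $\bR$ to $[0,1]$, since there $V(t)\le1/t$.
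\end{remark}

\begin{remark}\label{rem:gap}
No formula involving only $V$ can give the price up to a constant. On the positive integers, the unit ball of $\ell_2$ and the class $\{f:|f(i)|\le i^{-1/2}\text{ for all }i\}$ both have $V(t)=\lfloor4/t^2\rfloor$. The first has bounded price by Remark \ref{rem:rkhs}. For the second, Lemma \ref{lem:box} below with $w_i=i^{-1/2}$ gives $\Rr\gtrsim\ln n$, while $\Rg\lesssim\sqrt{\ln n}$. Its price is therefore at least of order $\sqrt{\ln n}$.
\end{remark}

\section{Selection among Convex Classes}\label{sec:adapt}

A union of smoothness classes is in general not convex, and adaptive estimators are not linear. The next result applies to any Gaussian procedure, however it was constructed.

\begin{theorem}\label{th:transfer}
Fix a design and a linear functional $T$. Let $\cF_1,\ldots,\cF_N$ be convex classes with a common element, and let $K_n<\infty$ be given by (\ref{tau}) for their union. Let $0<\delta\le1/(8N)$ and $\phi_1,\ldots,\phi_N>0$. Suppose that under standard Gaussian noise some estimator $\tilde T$ satisfies
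$$
\sup_{f\in\cF_j}\bP\big(|\tilde T-T(f)|>\phi_j\big)\le\delta,\qquad j=1,\ldots,N.
$$
Then there is an estimator $\hat T$ such that
$$
\sup_{f\in\cF_j}\ \sup_{\cG_c}\ \bP\big(|\hat T-T(f)|>5K_n\phi_j\big)\le\delta,\qquad j=1,\ldots,N.
$$
\end{theorem}

\begin{remark}
An anisotropic H\"older ball on $[0,1]^d$ has sup-norm entropy of order $t^{-\sum_l1/\beta_l}$. So $K_n$ is bounded in $n$ for a fixed finite family of such balls with $\sum_l1/\beta_l<2$. For these families, Gaussian adaptive accuracies carry over under every design, with no upper limit on the $\beta_l$.
\end{remark}

\section{Application: H\"older classes}\label{sec:holder}

Write $\beta=m+\alpha$ with $m$ a nonnegative integer and $0<\alpha\le1$. Let $\bH(\beta,L)$ be the set of $m$ times continuously differentiable $f:\bR^d\to\bR$ such that
$$
|\partial^pf|\le L\quad(|p|\le m),\qquad
|\partial^pf(y)-\partial^pf(y')|\le L\|y-y'\|_1^\alpha\quad(|p|=m,\ \|y-y'\|_1\le1).
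$$
These sets are convex and symmetric, and they decrease as $\beta$ grows.

\begin{corollary}\label{cor:holder}
Let $\cF$ be the restriction of $\bH(\beta,L)$ to $[0,1]^d$. With constants depending on $d,\beta,L,c,r$,
$$
\Pi_n(\cF)\asymp1\quad\text{if }\beta>d/2,\qquad\Pi_n(\cF)\asymp n^{1/2-\beta/d}\quad\text{if }\beta<d/2,
$$
and $\Pi_n(\cF)\lesssim\ln(en)$ if $\beta=d/2$. If $\beta<d/2$, the design is the regular grid and $T(f)=n^{-1}\sum_if(x_i)$, then $\Rr\asymp n^{-\beta/d}$, whereas $\Rg\lesssim n^{-1/2}$.
\end{corollary}

\paragraph{Estimation at a point.}
Fix $b>0$, $L>0$ and arbitrary points $x_0,x_1,\ldots,x_n\in\bR^d$. For $\beta\in(0,b]$ and $s>0$, define the modulus of continuity
$$
\omega_\beta(s)=\sup\big\{f(x_0):f\in\bH(\beta,1),\ \|f(x)\|_2\le s\big\}.
$$
It lies in $(0,1]$, is nondecreasing in $s$, and satisfies $\omega_\beta(\lambda s)\le\lambda\omega_\beta(s)$ for $\lambda\ge1$. Put
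$$
\varrho(\beta)=1+\ln\frac{\omega_\beta(1)}{\omega_b(1)},\qquad\phi(\beta)=\omega_\beta\big(\sqrt{\varrho(\beta)}\big).
$$
For a regular grid of $[0,1]^d$ and $x_0\in[0,1]^d$, the classical order of the modulus is $(s^2/n)^{\beta/(2\beta+d)}$ for $1\le s\le\sqrt n$. In that case $\phi(\beta)$ has the order of the adaptive normalization in \cite{Ch}.

\begin{theorem}\label{th:point}
\begin{enumerate}
\item There is an estimator $\hat f^*$, depending on the points and on $b,L,c,r$, such that
$$
\sup_{f\in\bH(\beta,L)}\ \sup_{\cG_c}\ \big(\bE|\hat f^*-f(x_0)|^r\big)^{1/r}\le C\phi(\beta)\qquad\text{for all }\beta\in(0,b].
$$
The constant $C$ depends only on $d,b,L,c,r$. In particular, for $T(f)=f(x_0)$ on $\bH(b,L)$, both $\Rr$ and $\Rg$ are of order $\omega_b(1)$, uniformly over $n$ and the design.
\item Under standard Gaussian noise, any estimator with maximal risk at most $K\omega_b(1)$ on $\bH(b,L)$ has maximal risk at least $c'\phi(\beta)$ on $\bH(\beta,L)$, for all $\beta\in(0,b]$. Here $c'>0$ depends only on $K$ and $L$.
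\end{enumerate}
\end{theorem}

\paragraph{Construction of the adaptive estimator.}
Take $z\ge1$ and $\psi\ge\omega_b(\sqrt z)$. Let $\cU$ be the union of the balls $\bH(\beta,1)$ over those $\beta\le b$ for which $\omega_\beta(\sqrt z)\le\psi$. For $v\in\bR^n$, put
$$
S_v=\{i:v_i\ne0\},\qquad\bias(v)=\sup_{g\in\cU}|\langle v,g(x)\rangle-g(x_0)|.
$$
The next lemma writes a good linear estimator as an average of estimators that each use a bounded number of observations.

\begin{lemma}\label{lem:sparse}
There are $k=k(d,b)$, $C=C(d,b,c)$ and a finitely supported probability $\pi$ on $\{v:|S_v|\le k\}$ such that, with $\kappa_i=\int|v_i|\,d\pi(v)$,
$$
\int\bias(v)\,d\pi(v)+\sqrt z\,\|\kappa\|_2\le C\psi,\qquad\sum_{i=1}^n\pi(i\in S_v)^2\le\frac{c^{2k}}{2z}.
$$
\end{lemma}

Symmetry gives the exact identity $\bE\sin(\lambda Y_i)=\tan(\lambda f(x_i))\,\bE\cos(\lambda Y_i)$ for small $\lambda$. Trigonometric scores have long been used in robust regression \cite{CH}. Their advantage here is that $\tan(\lambda f)$ is as smooth as $f$. For $0\le\lambda\le\Lambda:=1/(k(L+1))$, define
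\begin{align*}
D(\lambda)&=\int\prod_{l\in S_v}\cos(\lambda Y_l)\,d\pi(v),\\
U(\lambda)&=\int\sum_{i\in S_v}v_i\sin(\lambda Y_i)\prod_{l\in S_v\setminus\{i\}}\cos(\lambda Y_l)\,d\pi(v),
\end{align*}
where an empty product equals one. Let $\hat f_{z,\psi}$ be the smallest minimizer over $y\in[-L,L]$ of
$$
W(y)=\int_0^\Lambda\big|U(\lambda)-D(\lambda)\tan(\lambda y)\big|\,d\lambda.
$$

\begin{proposition}\label{prop:point}
There is $C_*=C_*(d,b,L,c)$ with the following property. If $\beta\le b$, $\omega_\beta(\sqrt z)\le\psi$, $f\in\bH(\beta,L)$ and the noise is in $\cG_c$, then
$$
\bP\big(|\hat f_{z,\psi}-f(x_0)|>C_*\psi\big)\le2e^{-z}.
$$
\end{proposition}

We finish with Lepski's method \cite{Le}, in the form of intersecting confidence intervals \cite{GN}. For integers $j\ge0$ let
$$
z_j=r(j+1),\qquad\psi_j=2^j\sqrt r\,\omega_b(1),\qquad I_j=\big\{y\in[-L,L]:|y-\hat f_{z_j,\psi_j}|\le C_*\psi_j\big\}.
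$$
Then $\psi_j\ge\omega_b(\sqrt{z_j})$, and $I_j=[-L,L]$ for large $j$. Let $\hat\jmath$ be the smallest $j$ such that $\bigcap_{l\ge j}I_l$ is nonempty. The estimator $\hat f^*$ is the midpoint of $\bigcap_{l\ge\hat\jmath}I_l$.

\section{Proofs of Main Results}\label{sec:proofs}

\paragraph{Auxiliary lemmas.}
The first lemma is the guarantee of the minimax forecaster \cite{CB,CS}, with weights. The second is the duality behind the results of \cite{Do}. The third treats extreme errors as missing data, and its proof follows an idea of Robins and Ritov \cite{RR}.

\begin{lemma}\label{lem:forecast}
In the setting of Section \ref{sec:exp}, for all $a_1,\ldots,a_n\in[-1,1]$,
$$
\sup_{\theta\in\Theta}\Big|\sum_{i=1}^na_i|w_i|\theta_i\Big|\le\mR(w)+\sum_{i=1}^na_i|w_i|\,P_i(a_1,\ldots,a_{i-1}).
$$
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $\mathcal K\subseteq\bR^m\times\bR$ be convex and contain the origin. Let $\|\cdot\|$ be a norm on $\bR^m$ with dual norm $\|\cdot\|'$. Suppose that $\ell\le\phi<\infty$ whenever $(y,\ell)\in\mathcal K$ and $\|y\|\le1$. Then there is $w\in\bR^m$ such that
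$$
\ell-\langle w,y\rangle+\|w\|'\le\phi\qquad\text{for all }(y,\ell)\in\mathcal K.
$$
\end{lemma}

\begin{lemma}\label{lem:box}
Suppose that, for the design $x_1,\ldots,x_m$, the set $\{f(x):f\in\cF\}$ contains all vertices of a box $\prod_i[h_i,h_i+\Delta_i]$ with $\Delta_i>0$. Let $T(f)=\sum_iw_if(x_i)$ with $w_i\ge0$. Then $\Rr\ge\frac1{10}\sum_iw_i\Delta_i$, even if the errors are required to have symmetric unimodal densities.
\end{lemma}

We also use the two-point bound
\begin{equation}\label{lecam}
\Rg\ge\omega/4,\qquad\omega:=\sup\big\{T(g)-T(f):f,g\in\cF,\ \|(g-f)(x)\|_2\le1\big\}.
\end{equation}
It holds because the two Gaussian laws are at total variation distance at most $1/2$.

\subsection{Proof of Proposition \ref{prop:exp}}

Let $\bE_{i-1}$ denote expectation given $Y_1,\ldots,Y_{i-1}$. We use the Azuma--Hoeffding inequality in this form: if the variables $X_i$ are adapted and $|X_i|\le h|w_i|$, then
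\begin{equation}\label{azuma}
\bP\Big(\sum_i(X_i-\bE_{i-1}X_i)>h\|w\|_2\sqrt{2z}\Big)\le e^{-z}.
\end{equation}
Put $\mR=\mR(w)$, $H=B\|w\|_2\sqrt{2z}$ and $\delta_i=\theta_i-t_i$, so that $|\delta_i|\le2M$. By (\ref{estimator}),
\begin{equation}\label{decomp}
\hat S_w-\langle w,\theta\rangle=\frac4c\sum_ia_i'|w_i|\theta_i+\sum_iu_i\zeta_i,\qquad\zeta_i:=Ba_i-(1-a_i^2)\delta_i.
\end{equation}

\emph{The imbalance.} If $|\xi_i|\le1$, then $|Y_i-t_i|\le B$. Hence
$$
\bE_{i-1}(1-a_i^2)\ge c\,(1-\tanh^21)\ge c/3.
$$
By the choice of $u_i$,
$$
\bE_{i-1}\big(a_i'|w_i|s_i\big)\le\frac c4\big(-|w_i||s_i|-w_is_i\big)\le0.
$$
Apply Lemma \ref{lem:forecast} to the sequence $(a_i')$, and then (\ref{azuma}) with $h=M\le B/2$. With probability at least $1-e^{-z}$,
\begin{equation}\label{imbalance}
\Big|\sum_ia_i'|w_i|\theta_i\Big|\le\mR+\sum_ia_i'|w_i|s_i\le\mR+H/2.
\end{equation}

\emph{The pilot values.} Let $\Psi_i(y)=\bE\tanh((\xi_i+y)/B)$. This function is increasing, and $\Psi_i(0)=0$ by symmetry. Since $\xi_i$ is independent of the past,
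$$
\bE_{i-1}a_i=\Psi_i(\delta_i),\qquad\bE_{i-1}(1-a_i^2)=B\Psi_i'(\delta_i).
$$
Lemma \ref{lem:forecast}, applied to $(a_i)$, gives $\sum_i|w_i|a_i\delta_i\le\mR$. By (\ref{azuma}) for $X_i=-|w_i|a_i\delta_i$, with probability at least $1-e^{-z}$,
\begin{equation}\label{pilot}
\sum_i|w_i|\,\delta_i\Psi_i(\delta_i)\le\mR+H.
\end{equation}

\emph{The linearization error.} The identity $\tanh''=-2\tanh\cdot\tanh'$ implies $|\Psi_i''|\le2\Psi_i'/B$. Therefore
$$
|\bE_{i-1}\zeta_i|=B\,\big|\Psi_i(\delta_i)-\delta_i\Psi_i'(\delta_i)\big|=B\,\Big|\int_0^{\delta_i}y\,\Psi_i''(y)\,dy\Big|\le2\,\delta_i\Psi_i(\delta_i).
$$
So (\ref{pilot}) gives $|\sum_iu_i\bE_{i-1}\zeta_i|\le6(\mR+H)/c$. Also $|u_i\zeta_i|\le6B|w_i|/c$. By (\ref{azuma}), with probability at least $1-2e^{-z}$,
$$
\Big|\sum_iu_i(\zeta_i-\bE_{i-1}\zeta_i)\Big|\le6H/c.
$$
Insert these two bounds and (\ref{imbalance}) in (\ref{decomp}). With probability at least $1-4e^{-z}$, the error is at most $(10\mR+14H)/c$. Since $14\sqrt2<20$, the result follows. \qed

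\subsection{Proof of Theorem \ref{th:price}}

\emph{Upper bound.} We may assume $\tau_n(\cF)<\infty$. Fix a design and a functional with $\Rg<\infty$. Then $\omega<\infty$ by (\ref{lecam}). Apply Lemma \ref{lem:dual}, with the Euclidean norm and $\phi=\omega$, to the symmetric convex set
$$
\big\{\big((g-f)(x),\,T(g)-T(f)\big):f,g\in\cF\big\}.
$$
We obtain $w$ with $\|w\|_2\le\omega$ such that, for a fixed $f_0\in\cF$ and all $f\in\cF$,
$$
\big|T(f)-T(f_0)-\langle w,(f-f_0)(x)\rangle\big|\le\omega.
$$
Take $\hat T=T(f_0)-\langle w,f_0(x)\rangle+\hat S_w$, with $\hat S_w$ from Corollary \ref{cor:exp}. This also covers designs of fewer than $n$ points, because $\tau_n$ is nondecreasing in $n$. Integrating the tail bound gives $\Rr\le\omega+CK_n\omega$, and (\ref{lecam}) completes the argument.

\emph{Comparison of $\tau_n$, $J_n$ and $\Gamma_n$.} For a class $F$, let $\mathcal D(t)$ be the logarithm of the largest size of a $t$-separated subset of $F$ in $L_2(\mu)$, maximized over finitely supported probabilities $\mu$. Theorem 1.2 of \cite{RV} states that, for every class,
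$$
\int_0^\infty\sqrt{\mathcal D(t)}\,dt\le C\int_0^\infty\sqrt{V_F(t)}\,dt,
$$
where $V_F$ is the fat-shattering dimension of $F$ and $C$ is absolute. Take for $F$ the restriction of $\cF$ to the design points, so that $V_F\le V\wedge n$. If $\|w\|_2=1$, the process $\sum_i\epsilon_iw_if(x_i)$ has sub-Gaussian increments in $L_2(\mu)$, where $\mu$ puts mass $w_i^2$ at $x_i$. Dudley's entropy bound now gives $\tau_n(\cF)\le CJ_n$.

Next, $\sqrt{V(t)\wedge n}\le\min(\sqrt n,\Gamma_n/t)$, and $V(t)=0$ for $t>\Gamma_n$. Integration yields $J_n\le\Gamma_n(1+\frac12\ln n)$.

\emph{Lower bound.} Gaussian noise belongs to $\cG_c$, so $\Pi_n(\cF)\ge1$. Let $m=V(t)\wedge n\ge1$, and take as design a set of $m$ points that is $t$-shattered with levels $h_1,\ldots,h_m$.

The convex set $\{f(x):f\in\cF\}$ contains the open cube $\prod_i(h_i,h_i+t)$. Otherwise there would be a point $y$ of the cube and a vector $a\ne0$ with $\langle a,f(x)-y\rangle\le0$ for all $f\in\cF$. The function that shattering provides for $E'=\{x_i:a_i>0\}$ violates this inequality.

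We can thus apply Lemma \ref{lem:box} with $\Delta_i=t/2$ and $w_i=1$. It gives $\Rr\ge mt/20$. The estimator $\sum_iY_i$ gives $\Rg\le C\sqrt m$, and $\Rg>0$ by (\ref{lecam}). Hence $\Pi_n(\cF)\ge t\sqrt m/(20C)$. Take the supremum over $t$. \qed

\subsection{Proof of Theorem \ref{th:transfer}}

We compare the classes in pairs, as is done for Gaussian noise in \cite{CL,JN}. Put $z=\ln(1/\delta)\ge\ln8$ and $s=\sqrt{z/2}$.

Let $f\in\cF_j$ and $g\in\cF_l$ satisfy $\|(g-f)(x)\|_2\le s$. Then $T(g)-T(f)\le\phi_j+\phi_l$. Otherwise $\tilde T$ would give a test between the two Gaussian laws whose error probabilities sum to at most $2\delta$. But by the Bretagnolle--Huber inequality this sum is at least $\frac12e^{-z/4}>2e^{-z}$.

The classes have a common element, so Lemma \ref{lem:dual} applies, with the norm $\|\cdot\|_2/s$, to the pairs $((g-f)(x),T(g)-T(f))$. It gives $w=w_{jl}$ with $s\|w\|_2\le\phi_j+\phi_l$. With $m_{jl}=\inf_{f\in\cF_j}\{T(f)-\langle w,f(x)\rangle\}$, it also gives
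\begin{align*}
\langle w,f(x)\rangle+m_{jl}&\le T(f)&&\text{for }f\in\cF_j,\\
\langle w,f(x)\rangle+m_{jl}&\ge T(f)-\phi_j-\phi_l&&\text{for }f\in\cF_l.
\end{align*}
Apply Corollary \ref{cor:exp} to the union of the classes, at level $2z$. It shows that
\begin{equation}\label{pair}
\big|\hat S_{w_{jl}}-\langle w_{jl},f(x)\rangle\big|\le2K_n(\phi_j+\phi_l)
\end{equation}
with probability at least $1-4\delta^2$. Define
$$
\hat T_{jl}=\hat S_{w_{jl}}+m_{jl}+(2K_n+1)(\phi_j-\phi_l),\qquad\hat T=\min_j\max_l\hat T_{jl}.
$$
Let $f\in\cF_q$. With probability at least $1-8N\delta^2\ge1-\delta$, inequality (\ref{pair}) holds for all pairs with $j=q$ or $l=q$. On this event,
$$
T(f)-(4K_n+2)\phi_q\le\min_j\hat T_{jq}\le\hat T\le\max_l\hat T_{ql}\le T(f)+(4K_n+1)\phi_q.
$$
Finally, $4K_n+2\le5K_n$. \qed

\subsection{Proof of Corollary \ref{cor:holder}}

A $t$-shattered set of size $m$ gives $2^m$ functions that are $t$-separated in sup-norm. The entropy bound of Kolmogorov and Tikhomirov \cite{KT} therefore gives $V(t)\le Ct^{-d/\beta}$. Also $V(t)=0$ for $t>2L$. So $J_n$ is $O(1)$, $O(\ln(en))$ or $O(n^{1/2-\beta/d})$ according as $\beta>d/2$, $\beta=d/2$ or $\beta<d/2$.

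Conversely, place disjoint smooth bumps of width of order $m^{-1/d}$ at the points of a regular grid of size $m$. Their signed sums show that the restriction of $\cF$ to this grid contains a cube with side of order $m^{-\beta/d}$. Hence $\Gamma_n\gtrsim n^{1/2-\beta/d}$, and Theorem \ref{th:price} gives the bounds on the price. For the grid average, the bounds on $\Rr$ follow from Lemma \ref{lem:box} and Corollary \ref{cor:exp} with $w_i=1/n$. The bound on $\Rg$ is given by the sample mean. \qed

\subsection{Proof of Proposition \ref{prop:point}}

Here $C$ depends only on $d,b,L,c$. We have $\Lambda L<1$ and $\tan'\ge1$. The triangle inequality and the definition of $\hat f_{z,\psi}$ give
\begin{equation}\label{basic}
|\hat f_{z,\psi}-f(x_0)|\int_0^\Lambda\lambda|D(\lambda)|\,d\lambda\le W(\hat f_{z,\psi})+W(f(x_0))\le2W(f(x_0)).
\end{equation}

\emph{The left side.} For real $y$,
$$
\int_0^\Lambda\Big(1-\frac\lambda\Lambda\Big)\cos(\lambda y)\,d\lambda=\frac{1-\cos(\Lambda y)}{\Lambda y^2}.
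$$
This is nonnegative, and it is at least $\Lambda/3$ when $|y|\le1/\Lambda$. The product $\prod_{l\in S_v}\cos(\lambda Y_l)$ is the average of $\cos(\lambda\sum_{l\in S_v}\pm Y_l)$ over all choices of signs. If $|\xi_l|\le1$ for all $l\in S_v$, each of these sums is at most $1/\Lambda$ in absolute value. Hence
$$
\int_0^\Lambda|D(\lambda)|\,d\lambda\ge\frac{\Lambda Q}3,\qquad Q:=\pi\big(v:|\xi_l|\le1\text{ for all }l\in S_v\big).
$$
We have $\bE Q\ge c^k$, and changing $\xi_i$ changes $Q$ by at most $\pi(i\in S_v)$. McDiarmid's inequality and Lemma \ref{lem:sparse} give $\bP(Q<c^k/2)\le e^{-z}$. Since $|D|\le1$, we have $\lambda\ge\int_0^\lambda|D|$. So with probability at least $1-e^{-z}$,
\begin{equation}\label{left}
\int_0^\Lambda\lambda|D(\lambda)|\,d\lambda\ge\frac12\Big(\int_0^\Lambda|D(\lambda)|\,d\lambda\Big)^2\ge\frac{\Lambda^2c^{2k}}{72}.
\end{equation}

\emph{The right side.} Fix $\lambda\in[0,\Lambda]$ and let $g=\tan(\lambda f)$. By the chain rule, $g\in\bH(\beta,C)$, uniformly in $\lambda$ and $\beta\le b$. Thus $g/C\in\cU$. The variables
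$$
\eta_i=\sin(\lambda Y_i)-g(x_i)\cos(\lambda Y_i)=\frac{\sin(\lambda\xi_i)}{\cos(\lambda f(x_i))}
$$
are independent, centered and bounded by $2$. We have
$$
U(\lambda)-D(\lambda)g(x_0)=\int\big\{\langle v,g(x)\rangle-g(x_0)\big\}\prod_{l\in S_v}\cos(\lambda Y_l)\,d\pi(v)+Z(\lambda),
$$
where
$$
Z(\lambda)=\int\sum_{i\in S_v}v_i\eta_i\prod_{l\in S_v\setminus\{i\}}\cos(\lambda Y_l)\,d\pi(v).
$$
By Lemma \ref{lem:sparse}, the first term is at most $C\psi$ in absolute value.

We bound $Z(\lambda)$ by decoupling. For $I\subseteq\{1,\ldots,n\}$ put
$$
Z_I=\sum_{i\in I}\eta_ih_i(I),\qquad h_i(I)=\int2^{|S_v|}\,\mathbf 1\big\{S_v\cap I=\{i\}\big\}\,v_i\prod_{l\in S_v\setminus\{i\}}\cos(\lambda Y_l)\,d\pi(v).
$$
Then $Z(\lambda)$ is the average of $Z_I$ over all $2^n$ subsets $I$. The coefficient $h_i(I)$ depends only on the observations outside $I$, and $|h_i(I)|\le2^k\kappa_i$. Hoeffding's inequality, applied conditionally on these observations, gives
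$$
(\bE|Z_I|^z)^{1/z}\le C\sqrt z\,\|\kappa\|_2\le C\psi.
$$
By Minkowski's inequality the same bound holds for $Z(\lambda)$, and then for $W(f(x_0))$. Markov's inequality gives $W(f(x_0))\le C\psi$ with probability at least $1-e^{-z}$. Combine this with (\ref{basic}) and (\ref{left}). \qed

\subsection{Proof of Theorem \ref{th:point}}

\emph{1.} Fix $\beta\le b$ and $f\in\bH(\beta,L)$. Since $z_{j+1}\le2z_j$, the ratio $\omega_\beta(\sqrt{z_j})/\psi_j$ decreases to zero. Let $j_0$ be the first index at which it is at most one.

Let $j\ge j_0$. By Proposition \ref{prop:point}, $f(x_0)\in\bigcap_{l\ge j}I_l$ with probability at least $1-4e^{-z_j}$. On this event $\hat\jmath\le j$, so $\hat f^*\in I_j$ and $|\hat f^*-f(x_0)|\le2C_*\psi_j$. Since $\psi_{j+1}^re^{-z_j}=\psi_0^r(2/e)^{r(j+1)}$, we get
$$
\bE|\hat f^*-f(x_0)|^r\le(2C_*\psi_{j_0})^r+\sum_{j\ge j_0}4(2C_*\psi_{j+1})^re^{-z_j}\le C\psi_{j_0}^r.
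$$
If $j_0=0$, then $\psi_{j_0}\le\sqrt r\,\phi(\beta)$. If $j_0\ge1$, then
$$
2^{j_0-1}\sqrt r\,\omega_b(1)=\psi_{j_0-1}<\omega_\beta\big(\sqrt{rj_0}\big)\le\sqrt{rj_0}\,\omega_\beta(1).
$$
As $j_0\le2^{j_0-1}$, it follows that $2^{(j_0-1)/2}<\omega_\beta(1)/\omega_b(1)$, and so $j_0\le3\varrho(\beta)$. Therefore $\psi_{j_0}<2\omega_\beta(\sqrt{rj_0})\le2\sqrt{3r}\,\phi(\beta)$. This proves the risk bound.

For the last assertion, note that $\phi(b)=\omega_b(1)$, and that on $\bH(\beta,L)$ inequality (\ref{lecam}) gives
\begin{equation}\label{holderlow}
\Rg\ge(L\wedge1)\,\omega_\beta(1)/4.
\end{equation}

\emph{2.} We use the two-point argument of \cite{Le,BL}. Write $\varrho=\varrho(\beta)$, $\phi=\phi(\beta)$ and $a=(L\wedge1)/2$. Choose $g\in\bH(\beta,1)$ with $\|g(x)\|_2^2\le\varrho$ and $g(x_0)\ge\phi/2$. Let $\bP_0$ and $\bP_1$ be the Gaussian laws of the data for $f=0$ and $f=ag$. Let $\tilde f$ be the estimator and $\mathcal E=\{|\tilde f|>a\phi/4\}$.

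Since $\phi\ge\omega_\beta(1)=e^{\varrho-1}\omega_b(1)$, Markov's inequality gives $\bP_0(\mathcal E)\le(4K/a)e^{1-\varrho}$. By the Cauchy--Schwarz inequality,
$$
\bP_1(\mathcal E)^2\le e^{a^2\varrho}\,\bP_0(\mathcal E)\le(4K/a)\,e^{1-3\varrho/4}.
$$
This is at most $1/4$ once $\varrho$ exceeds some $\varrho_0(K,L)$. In that case the risk at $ag$ is at least $a\phi/8$. If $\varrho\le\varrho_0$, then $\phi\le\sqrt{\varrho_0}\,\omega_\beta(1)$ and (\ref{holderlow}) suffices. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sparse}}

\paragraph{Fefferman's finiteness theorem.}
We use the scalar case of the main theorem of \cite{Fe} (see Section 1 there), for the modulus of continuity $t^\alpha$.

\medskip\noindent
\emph{There are an integer $k$ and a constant $A\ge1$, depending only on $d$ and $b$, with the following property. Let $0<\beta\le b$, let $E\subset\bR^d$ be finite, and let $h:E\to\bR$ and $\sigma:E\to[0,\infty)$. Suppose that for every $E'\subseteq E$ with at most $k$ points, some function $g'\in\bH(\beta,1)$ satisfies $|g'-h|\le\sigma$ on $E'$. Then some $g\in\bH(\beta,A)$ satisfies $|g-h|\le A\sigma$ on $E$.}

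\medskip\noindent
The constants in \cite{Fe} depend only on the dimension and the number of derivatives, and our norm differs from the one used there by a factor depending only on $d$. For $\beta\le1$ the statement is elementary, with $k=A=2$: truncate $\min_{y\in E}\{h(y)+\sigma(y)+2\|\cdot-y\|_1^\beta\}$ to $[-1,1]$.

\paragraph{Proof of Lemma \ref{lem:sparse}.}
The set $\cU$ is a union of nested balls, so it is convex and symmetric. Let $\Sigma=\{\sigma\in[0,\infty)^n:\|\sigma\|_2\le\sqrt z\}$.

\emph{Step 1: one sparse vector.} Let $\sigma\in\Sigma$ have positive entries. We claim that some index set $S$ with $|S|\le k$ satisfies
\begin{equation}\label{claim}
\sup\big\{g(x_0):g\in\cU,\ |g(x_i)|\le\sigma_i\text{ for }i\in S\big\}\le2A\psi.
\end{equation}
Suppose not. After scaling down, each such $S$ has a function $g^S\in\cU$ with $g^S(x_0)=2A\psi$ and $|g^S(x_i)|\le\sigma_i$ for $i\in S$. These finitely many functions lie in a single ball $\bH(\beta,1)$ with $\omega_\beta(\sqrt z)\le\psi$.

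Apply the finiteness theorem to $E=\{x_0,\ldots,x_n\}$. At $x_0$ prescribe the value $2A\psi$ with tolerance zero. At any other point $y$ prescribe the value zero with tolerance $\min\{\sigma_i:x_i=y\}$. We obtain $g\in\bH(\beta,A)$ with $g(x_0)=2A\psi$ and $|g(x_i)|\le A\sigma_i$ for all $i\ge1$. (If $x_i=x_0$, the last inequality follows from the existence of $g^{\{i\}}$.) The function $g/A$ shows that $\omega_\beta(\sqrt z)\ge2\psi$, a contradiction.

Now apply Lemma \ref{lem:dual} to the pairs $((g(x_i))_{i\in S},g(x_0))$, $g\in\cU$, with the norm $\max_{i\in S}|y_i|/\sigma_i$. By (\ref{claim}), there is $v$ with $S_v\subseteq S$ and
$$
\bias(v)+\sum_i\sigma_i|v_i|\le2A\psi.
$$
For general $\sigma\in\Sigma$, apply this to the vector with entries $(\sigma_i+\sqrt{z/n})/2$. The same bound then holds with $4A\psi$.

\emph{Step 2: averaging.} Let $\mathcal C$ be the convex hull of the vectors $(\bias(v),|v_1|,\ldots,|v_n|)$ with $|S_v|\le k$. Since $\Sigma$ is compact and convex, the minimax theorem gives
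$$
\inf_{(\gamma,\kappa)\in\mathcal C}\big\{\gamma+\sqrt z\,\|\kappa\|_2\big\}=\max_{\sigma\in\Sigma}\ \inf_{(\gamma,\kappa)\in\mathcal C}\big\{\gamma+\langle\sigma,\kappa\rangle\big\}\le4A\psi.
$$
So some finitely supported $\pi$ satisfies the first inequality of the lemma with the constant $5A$.

\emph{Step 3: removing frequently used observations.} Put $q_i=\pi(i\in S_v)$, so that $\sum_iq_i\le k$. Let $I$ be the set of indices with $q_i>c^{2k}/(2kz)$. Then $|I|\le2k^2z/c^{2k}$. In every $v$, set the coordinates in $I$ to zero. Functions in $\cU$ are bounded by one, so the mean bias increases by at most
$$
\sum_{i\in I}\kappa_i\le\sqrt{|I|}\,\|\kappa\|_2\le C\psi.
$$
No $\kappa_i$ increases, and $\sum_{i\notin I}q_i^2\le c^{2k}/(2z)$. \qed

\subsection{Proof of Lemma \ref{lem:forecast}}

The function $\Phi_i$ is convex in its last argument. The average of its values at $a_i=1$ and $a_i=-1$ is $\Phi_{i-1}(a_1,\ldots,a_{i-1})$. Bounding $\Phi_i$ by its chord gives
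$$
\Phi_i(a_1,\ldots,a_i)\le\Phi_{i-1}(a_1,\ldots,a_{i-1})+a_i|w_i|\,P_i(a_1,\ldots,a_{i-1}).
$$
Sum over $i$. We have $\Phi_0=\mR(w)$, and $\Phi_n$ is the left side of the lemma. \qed

\subsection{Proof of Lemma \ref{lem:dual}}

The function $G(u)=\sup\{\ell:(y,\ell)\in\mathcal K,\ \|y-u\|\le1\}$ is concave. It is nonnegative on the unit ball, and $G(0)\le\phi$. Hence it never equals $+\infty$, and it has a supergradient $w$ at zero. For $(y,\ell)\in\mathcal K$ and $\|u-y\|\le1$ we get $\ell\le G(u)\le\phi+\langle w,u\rangle$. The minimum of $\langle w,u\rangle$ over such $u$ is $\langle w,y\rangle-\|w\|'$. \qed

\subsection{Proof of Lemma \ref{lem:box}}

Give each index an independent label $0$, $1$ or $*$, with probabilities $2/5$, $2/5$ and $1/5$. Fix $q>1$. We build two priors from the same labels.
\begin{itemize}
\item Under both priors, the label $0$ means $f(x_i)=h_i$ and the label $1$ means $f(x_i)=h_i+\Delta_i$. In these cases $\xi_i$ is uniform on $[-1,1]$.
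\item The label $*$ means $f(x_i)=h_i$ under the first prior and $f(x_i)=h_i+\Delta_i$ under the second. In this case $\xi_i$ is uniform on $[-q,q]$.
\end{itemize}
Under either prior, the errors are independent given $f(x)$. Each is uniform on $[-1,1]$, or is a mixture of this law and the uniform law on $[-q,q]$ with weights $2/3$ and $1/3$. So the noise belongs to $\cG_c$ and has symmetric unimodal densities.

Given the labels, the two data vectors can be coupled so that they coincide with probability at least $1-\sum_i\Delta_i/(2q)$. The two values of $T(f)$ differ by the sum of $w_i\Delta_i$ over the indices labelled $*$. When the data coincide, the two errors of any estimator add up to at least this difference. Taking expectations,
$$
2\Rr\ge\Big(1-\frac{\sum_i\Delta_i}{2q}\Big)\,\frac15\sum_iw_i\Delta_i.
$$
Let $q\to\infty$. \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Bl} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

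\bibitem{BCZ} L.D.~Brown, T.T.~Cai and H.H.~Zhou. Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.}, 36:2055--2084, 2008.

\bibitem{BL} L.D.~Brown and M.G.~Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{CL} T.T.~Cai and M.G.~Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33:2311--2343, 2005.

\bibitem{CZ} T.T.~Cai and H.H.~Zhou. Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.}, 37:3204--3235, 2009.

\bibitem{CB} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.P.~Helmbold, R.E.~Schapire and M.K.~Warmuth. How to use expert advice. \emph{J. ACM}, 44:427--485, 1997.

\bibitem{CS} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

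\bibitem{CH} R.L.~Chambers and C.R.~Heathcote. On the estimation of slope and the identification of outliers in linear regression. \emph{Biometrika}, 68:21--33, 1981.

\bibitem{Ch} M.~Chichignoud. Pointwise adaptive M-estimation in nonparametric regression. arXiv:1105.1646, 2011.

\bibitem{CLe} M.~Chichignoud and J.~Lederer. A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. \emph{Bernoulli}, 20:1560--1599, 2014.

\bibitem{CLo} M.~Chichignoud and S.~Loustau. Bandwidth selection in kernel empirical risk minimization via the gradient. \emph{Ann. Statist.}, 43:1617--1646, 2015.

\bibitem{DMST} Y.~Deshpande, L.~Mackey, V.~Syrgkanis and M.~Taddy. Accurate inference for adaptive linear models. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Do} D.L.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.

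\bibitem{DNNS} T.~d'Orsi, R.~Nasser, G.~Novikov and D.~Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. arXiv:2211.07327, 2022.

\bibitem{Fe} C.~Fefferman. A generalized sharp Whitney theorem for jets. \emph{Rev. Mat. Iberoamericana}, 21:577--688, 2005.

\bibitem{Ga} S.~Ga\"iffas. On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715, 2005.

\bibitem{GN} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6:135--170, 1997.

\bibitem{HW} D.A.~Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227, 2021.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference}, 9:423--453, 2020.

\bibitem{KT} A.N.~Kolmogorov and V.M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

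\bibitem{Le} O.V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{LN} Y.~Li and M.~Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

\bibitem{RR} J.M.~Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16:285--319, 1997.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 164:603--648, 2006.

\bibitem{YSS} E.H.~Young, R.D.~Shah and R.J.~Samworth. Outrigger local polynomial regression. arXiv:2603.11282, 2026.

\end{thebibliography}
}

\end{document}
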